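# The Exact Risk of Singling Out in Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

An adversary singles out a person when it uses a data release to write a predicate that matches exactly one record. Kulynych et al. (2025) observed that the differential privacy (DP) bounds on this attack far exceed their bound for a strong adversary who knows all records but one. They hypothesized that loose analysis causes the gap, and left tighter bounds open. We determine how far the bounds can be tightened. For every trade-off function $f$, dataset size $n$, and predicate weight $w\le 1/n$, the worst-case success under $f$-DP is the root of an explicit equation in one variable. The gap is real: the previous bound can be improved by at most a factor $e$, and the advantage is of order $n$ times the strong-adversary bound until it saturates. We also characterize the guarantees that imply the asymptotic security notion of Cohen and Nissim, which covers both light and heavy predicates. Gaussian DP implies it if and only if $\mu=O(1/\sqrt{\log n})$, and a histogram with Gaussian noise of any fixed scale violates it.

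## 1 Introduction

| $\mu$ | $n$ | Baseline | Prior bound | **Exact risk** | **Cap for Gaussian sums** | Strong-adversary bound |
|---|---|---|---|---|---|---|
| 0.5 | 500 | 0.09 | 0.59 | **0.38** | **0.41** | 0.001 |
| 1 | 500 | 0.09 | vacuous | **0.80** | **0.53** | 0.006 |
| 1 | 1000 | 0.16 | vacuous | **0.90** | **0.53** | 0.006 |
| 1 | 5000 | 0.37 | vacuous | **0.98** | **0.53** | 0.006 |

*Table 1. Probability of singling out under $\mu$-Gaussian DP with predicates of weight $1/5000$. Bold entries are rounded evaluations of Theorems 3.2 and 4.2(a). The last column bounds the success of an adversary who must hit one designated record.*

The GDPR names singling out as one way in which a person can be identified from data. Cohen and Nissim (2020) formalized it as *predicate singling out* (PSO). A dataset is drawn i.i.d., a mechanism publishes something about it, and the adversary looks for a predicate that exactly one record satisfies. The attack is judged against the predicate's *weight*, the fraction of the population that it matches. Their theorem that DP prevents PSO is a central formal link between DP and data protection law.

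Kulynych et al. (2025) sought bounds precise enough to calibrate noise. For a strong adversary, they bounded singling out, attribute inference, and reconstruction by the single expression $1-f(\text{baseline})$. For the original PSO game they obtained the much larger bound $n(1-f(w))$, which quickly becomes vacuous. A practitioner therefore needs to know whether this is a weakness of the proof or a property of private mechanisms.

In this paper, we answer that question by describing all distributions of the number of matched records that $f$-DP permits, with a mechanism for each. As a concrete example, take $1$-Gaussian DP, $5000$ records, and $w=1/5000$. The strong-adversary advantage is at most about half a percentage point. Yet some mechanisms with this guarantee raise the probability of isolating a record from 37% to 98%.

Our contributions are the following:

- The exact PSO risk of $f$-DP, and a closed form for $(\varepsilon,\delta)$-DP (Theorems 3.2 and 3.3).
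- Lower bounds showing that the factor $n$ between the two threat models cannot be removed, for any $f$ (Theorem 3.4).
- A necessary and sufficient condition for a privacy guarantee to imply PSO security (Theorem 3.5).
- The limiting risk of Gaussian DP at all weights, an attack on the Gaussian histogram, and a cap for noisy Gaussian sums that does not follow from their trade-off function (Theorems 4.1 and 4.2).

## 2 Background

Datasets lie in $\mathbb D^n$ with $n\ge2$, and neighbours differ by replacing one record.

**Differential privacy.** A mechanism $M$ is $(\varepsilon,\delta)$-DP if $\Pr[M(S)\in E]\le e^\varepsilon\Pr[M(S')\in E]+\delta$ for all neighbours $S,S'$ and events $E$. It is $f$-DP if every test between $M(S)$ and $M(S')$ with false positive rate $\alpha$ has false negative rate at least $f(\alpha)$. Here $f$ is convex, continuous, and non-increasing, with $f(\alpha)\le1-\alpha$. The case $f(\alpha)=\Phi(\Phi^{-1}(1-\alpha)-\mu)$ is $\mu$-Gaussian DP ($\mu$-GDP).

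Write $g=1-f$ and $\delta_f(\gamma)=\max_\alpha\{g(\alpha)-\gamma\alpha\}$. We use two facts from Dong et al. (2022). First, $f$ may be assumed symmetric, meaning $f=f^{-1}$. Second, for symmetric $f$, being $f$-DP is equivalent to being $(\log\gamma,\delta_f(\gamma))$-DP for every $\gamma\ge1$.

**The inverse curve.** For $u\ge0$, define $h(u)=\sup_{\gamma\ge1}(u-\delta_f(\gamma))/\gamma$. This function is convex, non-decreasing, and $1$-Lipschitz, with $h(0)=0$. By definition,

$$v\ge h(u)\iff u-\gamma v\le\delta_f(\gamma)\ \text{ for all }\gamma\ge1. \tag{1}$$

In particular, $h(g(\alpha))\le\alpha$. Let $\alpha_*$ be the fixed point of $f$. By symmetry, $g$ has supergradient $1$ at $\alpha_*$, and hence a supergradient of at least $1$ at each $\alpha\in(0,\alpha_*]$. At these points $h(g(\alpha))=\alpha$. Thus $h(u)=f(1-u)$ for $u\le1-\alpha_*$, and $h$ continues with slope $1$ afterwards.

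## 3 Determining the Singling-Out Risk

### 3.1 Threat Model

We work in the average-dataset model. The dataset is $S=(z_1,\dots,z_n)\sim P^n$. The adversary knows $P$, $n$, and $M$. It observes $M(S)$ and outputs a predicate $p:\mathbb D\to\{0,1\}$. We write $W=\mathbb E_P[p]$ for the weight and $N=\sum_ip(z_i)$ for the number of matches. The attack succeeds if $N=1$.

### 3.2 Notions of Risk

**Worst-case risk.** For $0<w<1$, let $R_f(n,w)$ be the supremum of $\Pr[N=1]$ over all domains, distributions, $f$-DP mechanisms, and adversaries with $W=w$. Define $R_f^{\le}(n,w)$ in the same way with $W\le w$.

Put $b_j=\binom njw^j(1-w)^{n-j}$. The *baseline* $b_1$ is the success probability of a fixed predicate of weight $w$. For $w\le1/n$, the previous bounds are

$$R^{\le}_f\le n(e^\varepsilon w+\delta)\ \text{ under }(\varepsilon,\delta)\text{-DP},\qquad R_f\le n\,g(w). \tag{2}$$

The first is due to Cohen and Nissim (2020), and the second to Kulynych et al. (2025, Appendix F). The latter paper bounds the strong adversary's advantage at baseline $w$ by

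$$\Delta=g(w)-w.$$

**PSO security.** Consider any $w_{\rm low}=n^{-\omega(1)}$ and $w_{\rm high}=\omega(\log n/n)$. A sequence of mechanisms is *PSO secure* if, for every such choice,

$$\Pr[N=1\text{ and }W\notin(w_{\rm low},w_{\rm high})]=n^{-\omega(1)}$$

uniformly over distributions and adversaries. The baseline is negligible in both weight ranges, so this is equivalent to Definition 3.6 in the full version of Cohen and Nissim (2020).

### 3.3 Main Results: Exact Bounds

Call a law $\nu$ on $\{0,\dots,n\}$ *attainable* if it is a limit of laws of $N$ for weight-$w$ attacks on $f$-DP mechanisms. Define its *flows* by

$$x_0=\frac{(1-w)\nu_1}{n},\quad y_0=w\nu_0,\qquad x_j=\frac{w(n-j)\nu_j}{n},\quad y_j=\frac{(1-w)(j+1)\nu_{j+1}}{n}\quad(1\le j<n).$$

To interpret them, resample one random record after the predicate has been chosen. Then $x_j$ is the probability that the count crosses between $j$ and $j+1$ moving away from $1$. Likewise, $y_j$ is the probability that it crosses moving towards $1$. These flows capture everything that privacy says about $N$.

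**Lemma 3.1.** *For any $0<w<1$, a law $\nu$ is attainable if and only if*

$$\sum_{j=0}^{n-1}\big[(x_j-\gamma y_j)_++(y_j-\gamma x_j)_+\big]\le\delta_f(\gamma)\quad\text{for all }\gamma\ge1. \tag{3}$$

All proofs are in Appendix A. Maximizing $\nu_1$ subject to (3) has an explicit solution. Given $s\ge0$, set $\nu_1=s$, $X_0=(1-w)s/n$, and $\nu_0=h(X_0)/w$. For $j=1,\dots,n-1$, set

$$X_j=X_{j-1}+\frac{w(n-j)}{n}\nu_j,\qquad \nu_{j+1}=\frac{n\,\big(h(X_j)-h(X_{j-1})\big)}{(1-w)(j+1)}. \tag{4}$$

Let $Z(s)=\sum_{j=0}^n\nu_j$.

**Theorem 3.2 (Exact risk of $f$-DP).** *Let $w\le1/n$. Then $Z$ is continuous and strictly increasing, and $R_f(n,w)$ is the unique solution of $Z(s)=1$. Moreover, $R_f\le R_f^{\le}\le(1+nw)R_f$.*

For approximate DP, we can also optimize over adversaries that vary the weight. For $\gamma\ge1$, define

$$s_\gamma=\frac{b_1}{\sum_jb_j\gamma^{-|j-1|}}=\frac{nw(1-w)^{n-1}}{\gamma(1-w+w/\gamma)^n-(\gamma-1/\gamma)(1-w)^n}.$$

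**Theorem 3.3 (Exact risk of approximate DP).** *Let $w\le1/n$, $\delta\le1/n$, and $\gamma=e^\varepsilon$. Under $(\varepsilon,\delta)$-DP,*

$$s_\gamma+(1-s_\gamma)\,n\delta\ \le\ R_f^{\le}(n,w)\ \le\ s_\gamma+(1-s_\gamma)\frac{n\delta}{1-w}.$$

*The lower bound is an equality if $\delta=0$ or $n(n-3)w\ge2$. The upper bound holds for every $\delta$.*

The next result says how much room the previous analysis left.

**Theorem 3.4 (The factor $n$ is necessary).** *Let $n\ge3$ and $w\le1/n$. For every $f$, both $R=R_f$ and $R=R_f^{\le}$ satisfy*

$$R\ \ge\ \frac{n\,g(w)}{n\,g(w)+e-1}\ \ge\ \frac1e\min\{1,n\,g(w)\},\qquad\qquad \frac{n\Delta}{e+n\Delta}\ \le\ \frac{R-b_1}{1-b_1}\ \le\ \frac{n\Delta}{1-w}.$$

The constant $1/e$ is optimal, as perfect privacy with $w=1/n$ and $n\to\infty$ shows.

**Theorem 3.5 (Guarantees that imply PSO security).** *Every sequence of $f_n$-DP mechanisms is PSO secure if and only if*

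$$\text{for each }c>0\text{ there is a constant }\gamma\ge1\text{ with }\delta_{f_n}(\gamma)\le n^{-c}\text{ for all large }n. \tag{5}$$

*In particular, $\mu_n$-GDP implies PSO security if and only if $\mu_n=O(1/\sqrt{\log n})$.*

### 3.4 Discussion of the Theoretical Results

**Computing the risk.** One evaluation of $Z$ takes $n$ evaluations of $h$, and bisection finds the root. The method therefore applies to any numerically accounted trade-off curve.

**Why the less informed adversary does better.** Since $b_1\le1/2$, Theorem 3.4 gives $R-b_1=\Theta(\min\{1,n\Delta\})$ with absolute constants. The strong adversary must hit a designated record, whereas the PSO adversary may hit any of $n$. The theorem shows that a single private output can exploit all $n$ opportunities. This refutes the hypothesis of Kulynych et al. (2025, Section 4.1) that loose derivations explain the difference between the two models.

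**Heavy predicates.** For fixed $\mu$, GDP still stops predicates of negligible weight. Its failure in Theorem 3.5 comes from heavy predicates. Cohen and Nissim include these in their definition and rule them out for constant $\varepsilon$ and negligible $\delta$, while noting that their value to an attacker is unclear. The next section also gives attacks with light predicates whose baseline tends to zero.

## 4 Evaluation

### 4.1 Bounds Comparison

Table 1 uses the weight and dataset sizes from the singling-out comparison of Kulynych et al. (2025). At $\mu=1$, the bound $n\,g(w)$ exceeds $1$ for all three sizes. The exact advantages are about $0.71$, $0.74$, and $0.61$. Each is more than a hundred times $\Delta\approx0.005$.

### 4.2 Case Studies

**Gaussian DP on large datasets.** The limiting risk has a closed form that covers light and heavy predicates together.

**Theorem 4.1.** *Fix $\mu>0$ and let $f$ be the $\mu$-GDP curve. Put $G=n(1-f(w))$ and $\xi=nf(1-w)$. As $n\to\infty$, uniformly over $0<w<1$,*

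$$R_f(n,w)=\left(\frac1G+\frac{e^\xi-1}{\xi}\right)^{-1}+o(1).$$

*Consequently, for $w=n^{-1}e^{a\sqrt{2\log n}}$ with fixed $a$, the risk tends to $1$ if $|a|<\mu$ and to $0$ if $|a|>\mu$.*

The baseline tends to zero whenever $a\ne0$. Hence every fixed GDP guarantee, however strong, permits an advantage tending to $1$.

**Gaussian sums.** We next ask whether ordinary Gaussian noise behaves like this worst case. A *Gaussian sum mechanism with budget $\mu$* releases finitely many vectors $\theta_t=\sum_iq_t(z_i)+\mathcal N(0,I)$. Each map $q_t$ may depend on earlier outputs. Its range has Euclidean diameter at most $\mu_t$, where $\sum_t\mu_t^2\le\mu^2$.

These mechanisms are $\mu$-GDP. They include full-batch noisy gradient descent, and the histogram with noise $\mathcal N(0,\sigma^2)$ in each cell, whose budget is $\sqrt2/\sigma$. Define

$$\Psi_n(\tau)=\max_{u>0}\frac{u}{\sum_{j=0}^n\binom nj(u/n)^je^{-\tau\binom j2}},\qquad \Psi_\infty(\tau)=\max_{u>0}\frac{u}{\sum_{j\ge0}\frac{u^j}{j!}e^{-\tau\binom j2}}.$$

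**Theorem 4.2.**

*(a) For every Gaussian sum mechanism with budget $\mu$, every $P$, every output $\theta$, and every predicate,*

$$\Pr[N=1\mid\theta]\le\Psi_n(\mu^2)\le\frac1{1+e^{-\mu^2/2}}.$$

*(b) Fix $\sigma>0$ and $|a|<1/\sigma$, and let $w=n^{-1}e^{a\sqrt{2\log n}}$. Consider the Gaussian histogram of uniform data on $[0,1)$, with $K=\max\{n,\lceil1/w\rceil\}$ equal cells. It admits a weight-$w$ attack with success at least $\Psi_\infty(\sigma^{-2})-o(1)$, and $\Psi_\infty(\sigma^{-2})>1/e$.*

Taking $a>0$ in (b) shows that the $n$-cell Gaussian histogram is not PSO secure for any fixed $\sigma$. The Laplace histogram with fixed noise scale satisfies (5), so it is secure. Part (a) shows that Gaussian sums nevertheless stay bounded away from certain isolation, unlike general GDP mechanisms.

## 5 Related Work

The bounds (2) are the closest previous results on PSO. We know of no earlier matching constructions. For the strong adversary of Balle et al. (2022), Che et al. (2026) show that $1-f(\text{baseline})$ is attained at rational baselines under add-remove neighbours. Their mechanism releases a random candidate set for one secret. Steinke et al. (2023) and Swanberg et al. (2025) bound upper tails of the number of correct guesses about many records. Isolation also requires that no second record match, so an upper-tail bound does not determine its probability.

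The closest technique is that of Mahloujifar et al. (2024). For one-run auditing, they relate the probabilities of consecutive counts and run a cumulative recursion through $(1-f)^{-1}$ to bound a tail. The form of (4) follows their idea. What makes our bound exact is a test that examines both the removed and the inserted record, together with a mechanism that realizes every law passing these tests.

Several ingredients are standard. Swapping a record with a fresh sample is the usual route from privacy to generalization (Bassily et al., 2016). Our mechanism is a many-record relative of subset selection (Ye and Barg, 2018). Under pure DP it is an exponential mechanism (McSherry and Talwar, 2007). Publishing a random record with probability $n\delta$ is a folklore example. The proof of Theorem 4.2(a) uses an approximate form of total positivity (Karlin and Rinott, 1980).

## 6 Concluding Remarks

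**Calibration.** A small strong-adversary advantage does not certify a small risk of singling someone out. When the trade-off curve is all that is known, Theorem 3.2 gives the best possible certificate for predicates of a given weight $w\le1/n$.

**Remaining gaps.** For general $f$ and adversaries that vary the weight, we determine the risk only up to the factor $1+nw$. For Gaussian sums, our asymptotic lower bound is $\Psi_\infty(\mu^2/2)$ and our upper bound is $\Psi_n(\mu^2)$. These are about $0.45$ and $0.53$ for $\mu=1$ and large $n$. We have not treated add-remove neighbours.

## Appendix A. Omitted Proofs

### A.1 Auxiliary Results

**Lemma A.1.** *Let $\psi_j,\chi_j$, for $0\le j<n$, be functions of the weight with values in $[0,c]$, and set them to zero for other indices. For every attack on an $f$-DP mechanism and every $\gamma\ge1$, we have $\mathbb E[F]\le c\,n\,\delta_f(\gamma)$, where*

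$$F=(1-W)N\,(\psi_{N-1}-\gamma\chi_{N-1})+W(n-N)\,(\chi_N-\gamma\psi_N)$$

*and all functions are evaluated at $W$.*

*Proof.* Independently of $S$, draw a uniform index $I$ and a record $z'\sim P$. Obtain $S'$ by replacing $z_I$ with $z'$. For a predicate $p$, let $J=\sum_{i\ne I}p(z_i)$ and

$$T(p)=p(z_I)(1-p(z'))\,\psi_J+(1-p(z_I))p(z')\,\chi_J\in[0,c].$$

Condition on $(S,I,z')$. By privacy, the mean of $T$ when $p$ is computed from $M(S)$ is at most $\gamma$ times its mean under $M(S')$, plus $c\,\delta_f(\gamma)$.

Now average over $(S,I,z')$. The first mean becomes

$$\tfrac1n\,\mathbb E\big[(1-W)N\psi_{N-1}+W(n-N)\chi_N\big].$$

Exchanging $z_I$ and $z'$ preserves the joint law. The second mean is therefore the same expression with $\psi$ and $\chi$ exchanged. Rearranging gives the claim. ∎

Whenever we apply this lemma, functions that we do not specify are zero.

**Proof of Lemma 3.1.** *Necessity.* Suppose $W=w$. Write $u_j=w(n-j)\nu_j/n$ and $d_j=(1-w)(j+1)\nu_{j+1}/n$. These are $x_j$ and $y_j$ in some order. Lemma A.1 with $c=1$ reads

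$$\sum_j\big[\psi_j(d_j-\gamma u_j)+\chi_j(u_j-\gamma d_j)\big]\le\delta_f(\gamma).$$

Choose each of $\psi_j,\chi_j$ to indicate that its coefficient is positive. This gives (3), which is preserved under limits.

*The mechanism.* Suppose that $\nu$ satisfies (3). Let $P$ be uniform on $[0,1)$, divided into $K$ equal cells labelled $1,\dots,K$. Let $C(S)$ consist of the labels of the occupied cells, padded to size $n$ with the first dummy labels $K+1,K+2,\dots$.

The mechanism draws $j\sim\nu$ and marks a uniformly random $j$-subset of $C(S)$. It marks each other label in $\{1,\dots,K+n\}$ independently with probability $w$. It outputs the marked set $A$.

*Privacy.* Let $S,S'$ be neighbours, and suppose their $n-1$ shared records occupy $m$ cells. Both $C(S)$ and $C(S')$ contain these cells and the first $n-1-m$ dummies. The two sets are therefore equal or differ by one swap. If they are equal, so are the output laws.

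Relative to marking all labels independently with probability $w$, the output has density $r_{|A\cap C(S)|}$, where $r_j=\nu_j/b_j$. In the case of a swap, the two densities can differ only when exactly one swapped label is marked. Hence $\sup_E\{\Pr[M(S)\in E]-\gamma\Pr[M(S')\in E]\}$ equals

$$\sum_{j=0}^{n-1}\binom{n-1}{j}w^{j+1}(1-w)^{n-j}\big[(r_{j+1}-\gamma r_j)_++(r_j-\gamma r_{j+1})_+\big].$$

The prefactor times $r_j$ is $u_j$, and the prefactor times $r_{j+1}$ is $d_j$. So this sum is the left side of (3), and the mechanism is $f$-DP on all datasets.

*The attack.* Let $\hat w$ be the total length of the marked real cells. Start from their union. If $\hat w>w$, keep only the initial fraction $w/\hat w$ of each marked cell. If $\hat w<w$, add the initial fraction $(w-\hat w)/(1-\hat w)$ of each unmarked cell. The resulting predicate has weight exactly $w$.

As $K\to\infty$, we have $\hat w\to w$ in probability. The positions of the records within their cells are uniform and independent of the output. So the adjustment affects some record with probability $o(1)$. Two records share a cell with probability at most $n^2/K$. Outside these two events, $N$ equals the value drawn from $\nu$. ∎

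**Lemma A.2.** *If $w\le1/n$, then $\sum_{j\ge2}b_j\le(n-1)w\,b_1$ and $nw\,e^{-nw}\le b_1\le1/2$.*

*Proof.* We have $(n-1)/(1-w)\le n$. Thus $b_{j+1}/b_j\le nw/(j+1)$ for $j\ge1$, and $b_j\le nw\,b_1/(j(j-1))$ for $j\ge2$. Summing over $2\le j\le n$ proves the first claim. Next, $(1-w)^{1-n}\le\exp((n-1)w/(1-w))\le e^{nw}$. Finally, $b_1\le(1-1/n)^{n-1}\le1/2$. ∎

For $\gamma\ge1$, define the *tilted law* $\pi$ by $\pi_j\propto b_j\gamma^{-|j-1|}$. Then $\pi_1=s_\gamma=1/(1+L+U)$, where

$$L=\frac{1-w}{\gamma nw},\qquad U=\sum_{j\ge2}\frac{\gamma^{1-j}b_j}{b_1},\qquad 1+U=\frac{(1+v)^n-1}{nv}\ \text{ for }v=\frac{w}{\gamma(1-w)}. \tag{6}$$

**Lemma A.3.** *Let $0<w<1$. The law $\pi$ is attainable if $h(u)\le u/\gamma$ for $u=\gamma w$ or for $u=w+1/n$. For $0<\eta\le1$, the law $\eta\pi+(1-\eta)b$ is attainable if $h(\eta)\le\eta/\gamma$.*

*Proof.* The flows of $b$ satisfy $x_j=y_j$, and those of $\pi$ satisfy $x_j=\gamma y_j$. For $\pi$, the total $X=\sum_jx_j$ obeys

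$$X\le\frac{1-w}n+w\le\min\{1,w+1/n\},\qquad \frac X\gamma=\sum_jy_j\le y_0+\sum_{j\ge1}x_j\le w.$$

Consider the left side of (3) at a parameter $\gamma'\ge1$. It is convex in $\nu$, vanishes at $b$, and equals $X(1-\gamma'/\gamma)_+$ at $\pi$. If $u\ge\eta X$, its value at the mixture is therefore at most $(u-\gamma'u/\gamma)_+$. By (1), this is at most $\delta_f(\gamma')$ when $h(u)\le u/\gamma$. Take $\eta=1$ for the first claim and $u=\eta$ for the second. ∎

### A.2 Proofs of the Exact Bounds

**Proof of Theorem 3.2.** For any nonnegative vector $\nu'$, write $X'_j$ and $Y'_j$ for the sums of its flows $x'_i$ and $y'_i$ over $i\le j$. By (1) and (3), every attainable law satisfies

$$Y'_j\ge h(X'_j)\qquad(0\le j<n). \tag{7}$$

The vector $\nu$ defined by (4) satisfies all these constraints with equality.

*Step 1: $Z(s)$ is the least total mass of a nonnegative vector with $\nu'_1=s$ that satisfies (7).* Let $\rho_j\in[0,1]$ be the right derivative of $h$ at $X_j$. For any such $\nu'$, convexity gives

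$$Y'_j-\rho_jX'_j\ge Y_j-\rho_jX_j. \tag{8}$$

We construct nonnegative multipliers for these inequalities. Put $t_n=H_n=0$. For $j=n-1,\dots,1$, set

$$t_j=\frac{n+w(n-j-1)H_{j+1}}{(1-w)(j+1)},\qquad H_j=H_{j+1}+\rho_j(t_j-t_{j+1}).$$

Finally, set $t_0=1/w$ and $H_0=H_1+\rho_0(t_0-t_1)$.

For $j\ge1$, backward induction gives $t_j\ge t_{j+1}$ and $0\le H_{j+1}\le H_j\le t_j$. Indeed, as $j$ decreases, the numerator of $t_j$ does not decrease and its denominator decreases. With the convention $x'_n=0$, the definition of $t_j$ gives, for every vector $\nu'$,

$$t_jy'_j-H_{j+1}x'_{j+1}=\nu'_{j+1}\qquad(1\le j<n). \tag{9}$$

To check that $t_0\ge t_1$, apply (9) to $\nu'=b$, for which $x'_j=y'_j$. Using $H_{j+1}\le t_{j+1}$ and telescoping,

$$\sum_{j\ge2}b_j\ge t_1x'_1=t_1\,\frac{w(n-1)}n\,b_1.$$

Lemma A.2 now yields $t_1\le n\le t_0$.

All multipliers $t_j-t_{j+1}$ are thus nonnegative. By (9) and $t_0y'_0=\nu'_0$,

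$$\sum_j(t_j-t_{j+1})(Y'_j-\rho_jX'_j)=\sum_j(t_jy'_j-H_jx'_j)=\nu'_0+\sum_{j\ge2}\nu'_j-H_0x'_0-H_1x'_1.$$

The flows $x'_0$ and $x'_1$ depend only on $\nu'_1=s$. So (8) implies $\sum_j\nu'_j\ge Z(s)$, as claimed.

*Step 2: the upper bound.* The function $Z$ is continuous, with $Z(0)=0$ and $Z(s)\ge s$. Scaling a vector by $\lambda\in(0,1)$ preserves (7), because $h(\lambda u)\le\lambda h(u)$. Step 1 gives $Z(\lambda s)\le\lambda Z(s)$, so $Z$ is strictly increasing. Let $s_*$ solve $Z(s_*)=1$. Every attainable $\nu'$ has $Z(\nu'_1)\le1$, and hence $\nu'_1\le s_*$.

*Step 3: attainability.* At $s=s_*$, the vector $\nu$ is a probability law. Its flows satisfy $y_j=h(X_j)-h(X_{j-1})$, with $X_{-1}=0$. Since $h$ is $1$-Lipschitz, $y_j\le x_j$. The second term of each summand in (3) therefore vanishes.

By convexity, $y_j/x_j$ is non-decreasing over the indices with $x_j>0$. So the positive terms $x_j-\gamma y_j$ form an initial segment of these indices. The left side of (3) is then either zero or $X_j-\gamma h(X_j)$ for some $j$. By (1), it is at most $\delta_f(\gamma)$. Lemma 3.1 gives $R_f=s_*$.

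*Step 4: variable weights.* Let $k(s)=s+h((1-w)s/n)/w$. For every $s$, the inequalities $y_j\le x_j$ imply $\nu_j/b_j\le s/b_1$ for $j\ge1$. By Lemma A.2,

$$k(s)\le Z(s)\le k(s)+nws\le(1+nw)\,k(s). \tag{10}$$

Suppose an attack with $W\le w$ has success $s$. Lemma A.1 with $\psi_0=1$ gives $(1-w)s/n-\gamma w(1-s)\le\delta_f(\gamma)$ for all $\gamma\ge1$. By (1), $k(s)\le1$. Since $k$ is convex and $k(0)=0$, (10) gives $Z(s/(1+nw))\le1$. Thus $s\le(1+nw)R_f$. ∎

**Proof of Theorem 3.3.** *Lower bound.* For $\nu=\pi$, the mechanism of Lemma 3.1 has $r_{j+1}/r_j\in\{\gamma,1/\gamma\}$, so it is $\varepsilon$-DP. Run it with probability $1-n\delta$, and otherwise publish a uniformly random record. The second branch is $(0,1/n)$-DP, so the mixture is $(\varepsilon,\delta)$-DP. Equality with the published record is a predicate of weight zero that isolates almost surely. Letting $K\to\infty$ gives the bound.

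*Upper bound.* Set $c=1$ if $n(n-3)w\ge2$, and $c=1/(1-w)$ otherwise. Regard $L$, $U$, and $\pi$ as functions of the weight, and put

$$\kappa=\frac1{L(w)+U(w)}=\frac{s_\gamma}{1-s_\gamma}.$$

We choose functions in Lemma A.1 so that $F\ge1$ when $N=1$ and $F\ge-\kappa$ otherwise. The success probability $s$ then obeys $s-\kappa(1-s)\le cn\delta$. This rearranges to $s\le s_\gamma+(1-s_\gamma)cn\delta$, as required.

At $W=0$, it suffices to take $\psi_0=c$. For $0<W\le w$, take

$$\psi_0=\min\Big\{c,\frac{\kappa}{\gamma nW}\Big\},\qquad \chi_j=\frac{\kappa\sum_{i>j}\pi_i(W)}{(n-j)W\,\pi_j(W)}\quad(1\le j<n).$$

*The functions are in range.* The ratios

$$\frac{\pi_{i+1}(W)}{\pi_i(W)}=\frac{(n-i)W}{\gamma(i+1)(1-W)}\qquad(i\ge1) \tag{11}$$

increase with $W$ and decrease with $i$. Since $\chi_j=\frac{\kappa}{\gamma(j+1)(1-W)}\sum_{i>j}\pi_i/\pi_{j+1}$, it follows that

$$\chi_j(W)\le\chi_1(w)=\frac{U(w)}{(n-1)w\,(L(w)+U(w))}.$$

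Lemma A.2 gives $U(w)\le(n-1)/(\gamma n)$. Hence $U(w)(1-(n-1)w)\le(n-1)wL(w)$, which says that $\chi_1(w)\le1$.

*The case $N\ne1$.* If $N=0$, then $F=-\gamma nW\psi_0\ge-\kappa$. If $N=j\ge2$, then (11) gives

$$F=(n-j)W\chi_j-\gamma j(1-W)\chi_{j-1}=\frac{\kappa}{\pi_j}\Big(\sum_{i>j}\pi_i-\sum_{i\ge j}\pi_i\Big)=-\kappa.$$

*The case $N=1$.* Here $F=\min\{c(1-W),\kappa L(W)\}+\kappa U(W)$. We treat the two terms of the minimum separately.

With the $b_j$ evaluated at $W$, the derivative of $L+U$ with respect to $\log(W/(1-W))$ is

$$-L+\sum_{j\ge2}(j-1)\frac{\gamma^{1-j}b_j}{b_1}\le\frac{\sum_{j\ge0}(j-1)b_j}{\gamma b_1}=\frac{nW-1}{\gamma b_1}\le0.$$

Therefore $\kappa(L(W)+U(W))\ge1$.

It remains to show $c(1-W)+\kappa U(W)\ge1$. This is immediate for $c=1/(1-w)$. If $n(n-3)w\ge2$, then

$$\frac1\kappa\le\frac1\gamma\Big(\frac1{nw}+1\Big)\le\frac{n-1}{2\gamma}.$$

The first term of the sum defining $U$ gives $U(W)\ge(n-1)W/(2\gamma)$. Thus $\kappa U(W)\ge W$, and $c=1$ suffices. ∎

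**Proof of Theorem 3.4.** *Lower bounds.* Take $\gamma=g(w)/w$. Then $h(\gamma w)\le w$, so Lemma A.3 gives $R\ge s_\gamma$. Also $L+U\le(1-b_1)/(\gamma b_1)$. By Lemma A.2,

$$\frac1{s_\gamma}\le1+\frac{1-b_1}{\gamma b_1}\le1+\frac{e^{nw}-nw}{n\,g(w)}\le1+\frac{e-1}{n\,g(w)}.$$

This proves the first claim. The first inequality in the display also gives

$$\frac{s_\gamma-b_1}{1-b_1}\ge\frac{(\gamma-1)b_1}{1+(\gamma-1)b_1},$$

and $(\gamma-1)b_1=\Delta b_1/w\ge n\Delta/e$.

*Upper bound.* If $w>\alpha_*$, then $f(w)<w$. In this case $n\Delta>n-2\ge1$ and there is nothing to prove.

Otherwise, let $\gamma\ge1$ be a supergradient of $g$ at $w$, and put $\delta=\delta_f(\gamma)$. Then $\Delta=\delta+(\gamma-1)w$. By Theorem 3.3 and $s_\gamma\ge b_1$, it suffices to prove

$$s_\gamma-b_1\le(1-b_1)(\gamma-1)nw. \tag{12}$$

Let $B\sim\mathrm{Bin}(n,w)$. Then

$$s_\gamma-b_1=s_\gamma\,\mathbb E\big[1-\gamma^{-|B-1|}\big]\le(\gamma-1)\,\frac{s_\gamma}{\gamma}\,\mathbb E|B-1|.$$

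By (6), $s_\gamma/\gamma\le1/(1+\gamma L)=nw/(1+(n-1)w)$. Using $(B-2)_+\le\binom B3$ and $b_1\le1/2$,

$$\mathbb E|B-1|\le1-b_1+\binom n3w^3\le1-b_1+\frac{(n-1)w}6\le(1-b_1)\big(1+(n-1)w\big).$$

Multiplying these estimates proves (12). ∎

**Proof of Theorem 3.5.** *Sufficiency.* Fix $c$, take $\gamma$ from (5), and write $\delta=\delta_{f_n}(\gamma)$. For $w=w_{\rm low}$, Lemma A.1 with $\psi_0=\mathbb 1[W\le w]$ gives

$$(1-w)\Pr[N=1,W\le w]\le n(\gamma w+\delta).$$

For $w=w_{\rm high}$, let $m_j=\Pr[N=j,W\ge w]$. Taking $\chi_j=\mathbb 1[W\ge w]$ for a single index $j$ gives

$$w(n-j)m_j\le\gamma(j+1)m_{j+1}+n\delta.$$

Let $k=\lfloor nw/(4\gamma)\rfloor=\omega(\log n)$. For $1\le j<k$ we get $m_j\le m_{j+1}/2+2\delta/w$. Iterating yields $m_1\le2^{1-k}+4n\delta$ for large $n$. Both success probabilities are therefore $O(n^{1-c})$, and $c$ was arbitrary.

*Necessity.* Suppose (5) fails for some $c$. The profile $\delta_f$ is non-increasing. So along a subsequence we can choose $\gamma=\gamma_n\to\infty$ with $\gamma\le\log n$ and $\delta_{f_n}(\gamma)>\eta:=n^{-c}$.

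For each such $n$, some $\alpha$ has $u:=g(\alpha)>\gamma\alpha+\eta$. Then $u>\eta$ and $h(u)\le\alpha\le u/\gamma$. Convexity gives $h(\eta)\le\eta/\gamma$, so Lemma A.3 yields $R_{f_n}(n,w)\ge\eta s_\gamma$ for every $w$.

Take $w=\gamma\log n/n$, which is $\omega(\log n/n)$. For large $n$, the quantities in (6) satisfy $L\le1$ and $1\le nv\le2\log n$. Hence $1+U\le n^2$, and $R_{f_n}(n,w)\ge n^{-c}/(n^2+1)$. This is not negligible.

The same conclusion holds on finite domains. Use the cell labels of Lemma 3.1 as records and omit the weight adjustment. As $K\to\infty$, the weight exceeds $w/2$ with probability tending to $1$.

*Gaussian DP.* Here $\delta_f(\gamma)=\mathbb E(1-\gamma e^{-\Lambda})_+$ for the privacy loss $\Lambda\sim\mathcal N(\mu^2/2,\mu^2)$. Therefore

$$\tfrac12\,\Phi\Big(-\frac{\log2\gamma}{\mu}\Big)\le\delta_f(\gamma)\le\Phi\Big(\frac\mu2-\frac{\log\gamma}{\mu}\Big).$$

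Recall that $\log\Phi(-t)\sim-t^2/2$ as $t\to\infty$. The lower bound shows that (5) forces $\mu_n=O(1/\sqrt{\log n})$. The upper bound gives the converse. ∎

### A.3 Proofs for the Case Studies

**Proof of Theorem 4.1.** For small $u$, we have $h(u)=\Phi(\Phi^{-1}(u)-\mu)$ and $h'(u)=\exp(\mu\Phi^{-1}(u)-\mu^2/2)$. For fixed $c>0$, the difference $\Phi^{-1}(cu)-\Phi^{-1}(u)$ tends to $0$ as $u\to0$. L'Hôpital's rule gives

$$h(u)/u\to0,\qquad h(cu)/h(u)\to c\qquad(u\to0). \tag{13}$$

By monotonicity, the second limit also holds when $c$ is replaced by a sequence converging to $c\ge0$.

It suffices to consider sequences $w=w_n$ along which $w$, $G$, $\xi$, and $R_f$ converge in $[0,\infty]$, and which stay in one of the following cases. Denote the last three limits by $\bar G$, $\bar\xi$, and $\bar s$.

*Case 1: $nw\le1$.* Then $\xi=nh(w)\to0$, so we must show $\bar s=1/(1+1/\bar G)$. If $\bar G=0$, this follows from (2). If $\bar G=\infty$, it follows from Theorem 3.4.

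Otherwise $w=h(G/n)$, and (13) gives $nw\to0$. By (10), $k(R_f)\to1$. Applying (13) to the term $h((1-w)R_f/n)/h(G/n)$ of $k(R_f)$ gives $\bar s+\bar s/\bar G=1$.

*Case 2: $nw>1$.* Then $G\ge n\,g(1/n)\to\infty$. We must show $\bar s=\bar\xi/(e^{\bar\xi}-1)$, interpreted by continuity at $0$ and $\infty$.

For the lower bound, we may assume $\bar\xi<\infty$, so $w\to0$. Put $u=w+1/n\in[w,2w]$ and $\gamma=u/h(u)$. Lemma A.3 gives $R_f\ge s_\gamma$. By (13), $\gamma\sim w/h(w)\to\infty$. In (6) we then have $L\to0$ and $nv\to\bar\xi$. Thus $s_\gamma\to\bar\xi/(e^{\bar\xi}-1)$.

For the upper bound, take attainable laws with $\nu_1\to\bar s$. Pass to a subsequence on which each $\nu_j$ has a limit $\bar\nu_j$. By (1) and (3), $y_j\ge h(x_j)$, so

$$(j+1)\nu_{j+1}\ge n\,h\big(w(1-j/n)\nu_j\big)\qquad(1\le j<n).$$

If $\bar\xi<\infty$, then (13) gives $(j+1)\bar\nu_{j+1}\ge\bar\xi\,\bar\nu_j$. Hence $1\ge\sum_{j\ge1}\bar\nu_j\ge\bar s\,(e^{\bar\xi}-1)/\bar\xi$.

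If $\bar\xi=\infty$, the inequality for $j=1$ gives $2\ge n\,h(w\nu_1/2)$. Were $\bar s>0$, the right side would diverge. This follows from (13) when $w\to0$, and from the positivity of $h$ otherwise. So $\bar s=0$.

*The threshold.* Convexity gives $h'(u/2)/2\le h(u)/u\le h'(u)$, and therefore $\log(u/h(u))\sim\mu\sqrt{2\log(1/u)}$. For $w=n^{-1}e^{a\sqrt{2\log n}}$, apply this at $u=g(w)$ and at $u=w$ to get

$$\log G=(a+\mu+o(1))\sqrt{2\log n},\qquad\log\xi=(a-\mu+o(1))\sqrt{2\log n}.$$

Substituting into the formula proves the last claim. ∎

**Proof of Theorem 4.2(a).** Fix the output $\theta$. This fixes every $q_t$, and their concatenation $q$ has a range of diameter at most $\mu$. The posterior density of $S$ with respect to $P^n$ is proportional to the positive symmetric function

$$\ell(S)=\exp\Big(-\tfrac12\big\|\theta-\textstyle\sum_iq(z_i)\big\|^2\Big).$$

Fix a predicate. If its weight is $0$ or $1$, then $N\in\{0,n\}$ almost surely under the posterior. Assume therefore that its weight lies in $(0,1)$. Let $r_j>0$ be the integral of $\ell$ over the event that the matching records are exactly a specified set of $j$ positions.

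Fix all records but two, and view $\ell$ as a function of those two. Expanding the squares gives

$$\frac{\ell(z_1,z_2)\,\ell(z_1',z_2')}{\ell(z_1,z_2')\,\ell(z_1',z_2)}=\exp\big(-\langle q(z_1)-q(z_1'),\,q(z_2)-q(z_2')\rangle\big)\ge e^{-\mu^2}.$$

Let $I_{00},I_{01},I_{10},I_{11}$ be the integrals of $\ell$ over the four match patterns of these two records. Clear the denominator, and integrate over matching $z_1,z_2$ and non-matching $z_1',z_2'$. This gives $I_{11}I_{00}\ge e^{-\mu^2}I_{10}I_{01}=e^{-\mu^2}I_{10}^2$.

Now take square roots and integrate over the other records, with a fixed pattern of $j-1$ matches. The Cauchy–Schwarz inequality yields

$$r_{j+1}r_{j-1}\ge e^{-\mu^2}r_j^2\qquad(1\le j<n).$$

Put $u=nr_1/r_0$. By induction, $r_j\ge r_0(u/n)^je^{-\mu^2\binom j2}$. Hence

$$\Pr[N=1\mid\theta]=\frac{nr_1}{\sum_j\binom njr_j}\le\Psi_n(\mu^2).$$

Finally, the denominator in the definition of $\Psi_n(\mu^2)$ is at least $1+u+u^2e^{-\mu^2}/4\ge u(1+e^{-\mu^2/2})$. ∎

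**Proof of Theorem 4.2(b).** Let $\lambda=n/K\le1$. The attack uses only the first $m=\lfloor K/\log n\rfloor$ cells. Their total count is $\mathrm{Bin}(n,m/K)$.

The total variation distance between $\mathrm{Bin}(n,p)$ and $\mathrm{Poisson}(np)$ is at most $p$ (Barbour and Hall, 1984). Given the total, the records are allocated uniformly among these cells. At a cost of $m/K=o(1)$ in success probability, we may therefore treat the $m$ counts as independent $\mathrm{Poisson}(\lambda)$ variables.

The counts are then also independent given the noisy values. A cell with noisy value $t$ has count $j$ with posterior probability proportional to

$$\frac{u(t)^j}{j!}\,e^{-\binom j2/\sigma^2},\qquad u(t)=\lambda e^{(t-1/2)/\sigma^2}. \tag{14}$$

Let $u_*$ attain the maximum defining $\Psi_\infty(\sigma^{-2})$, and let $t_*$ solve $u(t_*)=u_*$. Fix $a'\in(|a|,1/\sigma)$ and put $T=a'\sigma^2\sqrt{2\log n}$. We have $0\le\log(1/\lambda)\le|a|\sqrt{2\log n}+O(1)$. Hence $|t_*|\le T-2$ for large $n$.

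A cell is empty with probability at least $1/e$. The density of its noisy value on $[-T,T]$ is therefore $\Omega(n^{-(a'\sigma)^2})$. Since $a'\sigma<1$ and $m\ge n^{1-o(1)}$, with probability $1-o(1)$ each of the disjoint intervals

$$[t_*,\,t_*+1/\log n]\qquad\text{and}\qquad[-T,\,-T+1]$$

contains $n^{\Omega(1)}$ noisy values.

Choose one *target* cell whose value lies in the first interval. Choose $\lceil wK\rceil=O(e^{|a|\sqrt{2\log n}})=n^{o(1)}$ *padding* cells whose values lie in the second. Output the target cell together with a subset of the padding cells of length $w-1/K$. If there are too few suitable cells, output any predicate of weight $w$.

By (14), the target holds exactly one record with posterior probability $\Psi_\infty(\sigma^{-2})-o(1)$. A padding cell with value $t$ is nonempty with posterior probability at most $e^{u(t)}-1=O(e^{-a'\sqrt{2\log n}})$. Since $a'>|a|$, a union bound shows that all padding cells are empty with probability $1-o(1)$. This proves the success bound. Evaluating the ratio defining $\Psi_\infty$ at $u=1$ gives $\Psi_\infty(\sigma^{-2})>1/e$. ∎
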